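# The Price of Unknown Noise Rates in Multiclass Classification Under Noisy Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many extra mistakes an online multiclass classifier must make when it does not know the noise rates of its bandit feedback. A wrong prediction is reported as correct with probability $\rho_0$, and a correct one as wrong with probability $\rho_1$. Let $\kappa=\mathrm{kl}(\rho_0,1-\rho_1)$. For every nontrivial class of finite Littlestone dimension, the optimal number of mistakes on realizable sequences is $(r+o(1))\ln T/\kappa$ with known rates and $(r+1+o(1))\ln T/\kappa$ with unknown rates, where $r$ is an integer determined by the class. The difference depends on neither the class nor the number of labels. We also find the exact leading constant under partial knowledge of the rates. When $r\ge1$, one unannounced change of the rates can force $\Omega(\sqrt T)$ mistakes.

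## 1 Introduction

Multiclass classification with bandit feedback models applications such as recommender systems, which display one item and learn only whether it was the right one. Kakade et al. [12] introduced the Banditron for this setting. When the labels are realizable by a class of finite Littlestone dimension, the number of mistakes can be bounded independently of the horizon $T$ [8, 9].

Agarwal and Manwani [1] allow the feedback to be flipped at rates $\rho_0,\rho_1$ with $\rho_0+\rho_1<1$. Given the rates, their algorithm RCNBF makes $O(T^{2/3})$ mistakes under constant noise and bounded cumulative hinge loss. Their second algorithm, RCINE, estimates the rates as it runs. It performs comparably in experiments, but no mistake bound is given for it. For noisy binary labels, Ben-David et al. [4] obtain $O(\mathrm{Ldim}\cdot\ln T)$ mistakes. Wu et al. [18] treat general label noise through a Hellinger gap, with observations that do not depend on the prediction. For adversarial bandits with flipped feedback, known and unknown constant noise give the same $\tilde\Theta(\sqrt T)$ regret [15]. In the model of [1] with unknown rates and a general class, the best bound we know of is $O(\sqrt{T\ln T})$, obtained from Exp4 [3].

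If only one instance ever appears, the problem is a structured stochastic bandit. There, unknown means force logarithmic regret [13], with a constant given by Graves and Lai [11], while known means allow bounded regret [6]. These results do not extend to contexts automatically, since a constant reward gap alone does not give logarithmic regret for general classes [10].

In this paper we ask what it costs to estimate the noise rates instead of being told them. The obstacle is that a learner receiving positive feedback at rate $1-\rho_1$ might instead be always wrong, under a larger false positive rate. Excluding this possibility requires deliberate mistakes. We show that this cost is paid once, that it cannot be shared with the cost of learning the classifier, and that everything else is of lower order.

**Key Contributions:**

1. We prove that not knowing the rates costs exactly $(1+o(1))\ln T/\kappa$ mistakes, and we give the exact price under partial knowledge (Theorems 6 and 7).
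2. We show that one change of the rates can raise the cost to order $\sqrt T$ (Theorem 8).
3. We apply these results to the linear classifiers of [1] (Section 4).

The results concern mistakes only. The algorithms are not computationally efficient. All proofs are in the appendix.

## 2 Multiclass Classification

A hypothesis is a partial function from $\mathcal X$ to $[K]$. Partial functions allow margin conditions to be expressed [2]. For a class $\mathcal H$ and a sequence $\sigma$ of labeled examples, $\mathcal H[\sigma]$ is the set of hypotheses that are defined and correct on all of $\sigma$. The sequence is *realizable* if this set is nonempty.

Put $Y(x)=\{y:\mathcal H[(x,y)]\neq\emptyset\}$. We assume that the class is nontrivial, meaning that $|Y(x)|\ge2$ for some $x$. Sequences are fixed in advance and have length at most $T$, which the learner knows. We write $L=\ln T$.

### Online Multiclass Classification: Full Information Case

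A *$(k,a)$-predictor* is a deterministic learner that may abstain, sees every true label, and makes at most $k$ mistakes and $a$ abstentions on every realizable sequence. This is the model of Sayedi et al. [16]. The following obstruction is a regular form of the extended mistake trees of Zhang and Chaudhuri [19].

A class $V$ has an *$(n,0)$-comb* if it is nonempty. For $k\ge1$, it has an *$(n,k)$-comb* if there are a $V$-realizable sequence $(x_1,y_1),\dots,(x_n,y_n)$, called the spine, and labels $y_i'\ne y_i$ such that each class
$$V[(x_1,y_1),\dots,(x_{i-1},y_{i-1}),(x_i,y_i')]$$
has an $(n,k-1)$-comb. This property is preserved by enlarging $V$ or decreasing $n$ or $k$. The *rank* $r$ of $\mathcal H$ is the supremum of those $k$ for which $\mathcal H$ has an $(n,k)$-comb for every $n$.

**Lemma 1.**

(a) A class with no $(n,k+1)$-comb has a $(k,(k+1)n)$-predictor.

(b) A class with a $(k,a)$-predictor has no $(k+a+1,k+1)$-comb.

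(c) A union of $K$ classes with $(k,a)$-predictors has a $(k,K(k+a+1))$-predictor.

Thus $r$ is the fewest mistakes possible with boundedly many abstentions. It is finite exactly when the full information mistake bound, the Littlestone dimension, is finite. We assume this and fix an $(r,a)$-predictor. Define the increasing concave function
$$\Lambda(n)=r\ln(n+2)+2r\ln\ln(n+2)+(r+a)\ln K+3 .$$

**Lemma 2.**

(a) There is a rule $\pi$ that assigns a distribution to the next label, given the instances so far and the earlier labels, such that the labels of every realizable sequence of length $n$ have joint probability at least $e^{-\Lambda(n)}$.

(b) There are $N\le(Kn+1)^{r+a}$ experts, each predicting online from the instances alone, such that on every realizable sequence of length at most $n$ one of them is always right.

Part (b) is the expert construction of [4]. For binary classes of total functions, part (b) and the combs show that $r$ equals Bhaskar's thicket density [5].

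### Online Multiclass Classification: Bandit Feedback Case

Here the learner predicts $\tilde y_t$ and sees only the reward of that label. We use the following guarantee [3, Theorem 7.1]. Run Exp4 on $N$ experts together with the uniform expert, tuned for $n$ rounds. For any fixed rewards in $[0,1]$ over at most $n$ rounds, its expected reward is at least that of the best expert minus $3\sqrt{nK\ln(N+1)}$.

## 3 Learning Using Noisy Bandit Feedback

Write $p=\rho_0$, $q=1-\rho_1$ and $\beta=q-p$, and assume $0<p<q<1$. Given the past and the prediction, the feedback $f_t$ is Bernoulli$(q)$ if $\tilde y_t=y_t$ and Bernoulli$(p)$ otherwise. Let $b_s(f)=s^f(1-s)^{1-f}$, let $\mathrm{kl}$ be the Bernoulli relative entropy, and put $\kappa=\mathrm{kl}(p,q)$.

The number of mistakes is $M=\sum_t\mathbb I[\tilde y_t\ne y_t]$. For a given learner, $\mathcal M_T(p,q)$ is the supremum of $\mathbb E[M]$ over realizable sequences. Asymptotic notation refers to $T\to\infty$ with everything else fixed.

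**Lemma 3.** Without knowing the rates, Exp4 on the experts of Lemma 2 makes at most $G_n=3\sqrt{nK\ln(N+1)}/\beta$ expected mistakes when run on any fixed subset of the $n$ rounds. This also holds for varying rates with $q_t-p_t\ge\beta$.

### Proposed Approach

We first give a learner that tolerates approximate rates. A confident wrong prediction reveals almost $\kappa$ nats of information, but an uncertain one reveals less. We therefore pass the uncertain rounds to a second learner. There turn out to be only polylogarithmically many of them, so they do not affect the leading term.

**Algorithm 1: Confident Prediction with Deferral (CPD)**

*Input:* a finite set $U\subset(0,1)$, a number $v\in(\theta,1)$ where $\theta=\max U$, and $\epsilon>0$.

Maintain two filters. In each, the *share* of a label is the fraction of the total weight on sequences ending in that label.

- In round $t$, the *main filter* gives $(u,z)\in U\times[K]^t$ the weight $|U|^{-1}\pi(z)\prod_{s<t}b_{\alpha_s}(f_s)$. Here $\alpha_s=v$ if $z_s=\tilde y_s$, and $\alpha_s=u$ otherwise.
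- The *backup filter* sees only the deferred rounds, renumbered. In its round $t$, it gives $z\in[K]^t$ the weight $\pi(z)\prod_{s<t:\,z_s=\tilde y_s}\ell(f_s)$, where $\ell=\sqrt{b_v/b_\theta}$.

If some label has share at least $1-\epsilon$ in the main filter, predict it. Otherwise defer the round and predict the label with the largest share in the backup filter.

The square root of the likelihood is a standard device in Bayesian consistency proofs [17].

### Mistake Bound Analysis of CPD

**Theorem 4 (Mistake Bound).** Let $\Delta=v-\theta$ and $\Lambda'=\Lambda(T)+\ln|U|$. Suppose that $v\le q$, that $\epsilon\le\Delta/2$, and that some $u\in U$ satisfies $u\ge p$ and $\mathrm{kl}(p,u)\le\Delta^2/2$. Then $g=\mathrm{kl}(p,v-\epsilon)-\mathrm{kl}(p,u)$ is at least $\Delta^2/2$, and CPD satisfies
$$\mathcal M_T(p,q)\le\frac{\Lambda'}{g}+\frac{4K}{\Delta^2}\,\Lambda\!\left(\frac{2K\Lambda'}{\Delta^2\epsilon^2}\right).$$

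The matching lower bound applies an argument from change detection [14] at each level of a comb.

**Lemma 5.** Consider a learner with $\mathcal M_T(p,q)\le B$, and integers $m,n\ge B\ge1$. Suppose that $\mathcal H[\sigma]$ has an $(n,k)$-comb and $|\sigma|+knm\le T$. Then $\sigma$ has a realizable continuation, of length at most $knm$, during which the expected number of mistakes is at least
$$\frac k\kappa\left[\left(1-\frac Bm\right)\ln\frac nB-\ln2\right].$$

**Theorem 6 (Known Rates).** The infimum of $\mathcal M_T(p,q)$ over learners that know $(p,q)$ is
$$\frac r\kappa\ln T+O(\ln\ln T).$$
It is $O(1)$ if $r=0$.

### Noise Rate Estimation

Suppose now that the learner knows only a set $\Theta\subseteq\{(p,q):0<p<q<1\}$ containing the true pair. Following [13], call a learner *consistent* if $\mathcal M_T(p,q)\le T^{o(1)}$ for every $(p,q)\in\Theta$. This excludes learners that simply guess the rates.

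Being always right under $(p,q)$ looks the same as being always wrong under $(q,q')$. Accordingly, define
$$q^+=\inf\{q':(q,q')\in\Theta\},\qquad\inf\emptyset=\infty .$$
Call $\Theta$ *regular* if, for every $(p,q)\in\Theta$,
$$\inf\{q':(p',q')\in\Theta,\ |p'-q|\le\eta\}\to q^+\quad\text{as }\eta\to0 .$$
The set of all pairs is regular, and so is every compact set.

Let $K_*$ be the largest $k$ such that, for every $n$, there is an example $(x,y)$ with $|Y(x)|\ge k$ for which $\mathcal H[(x,y)]$ has an $(n,r)$-comb. We have $K_*\ge2$. For $r=0$ this is nontriviality, and for $r\ge1$ one can take the first spine example of an $(n+1,r)$-comb. If $r=0$, or if all hypotheses are total, then $K_*=\max_x|Y(x)|$ (in the second case by Lemma 1). Finally, put
$$\kappa^+=\frac{\mathrm{kl}(p,q^+)+(K_*-2)\kappa}{K_*-1},$$
with $\kappa^+=\infty$ if $q^+=\infty$. Note that $\kappa^+\ge\kappa$.

The next algorithm estimates $q$ and then certifies that the estimate is not in fact $p$, using a sequential test in the manner of Chernoff [7]. We state it for $K_*=K$. Appendix A.7 gives the modification for other classes.

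**Algorithm 2: Estimate, Certify, Predict (ECP)**

*Parameters:* $n=\lceil L^{3/2}\rceil$, $J=\lceil L\rceil$, $\delta=L^{-1/4}$, $\eta=L^{-1/5}$, $\gamma=L^{-3/8}$.

1. **Estimate.** Run Exp4 for $n$ rounds, and let $\bar f$ be the average feedback. Set $v=\bar f-\delta$, $\theta=\bar f-2\delta$ and $U=\{j\theta/J:j\in[J]\}$. If $\theta\le0$, restart.

2. **Certify.** Skip this step if no $(p',q')\in\Theta$ has $|p'-\bar f|\le\eta$. Otherwise let $w$ be the larger of $\theta$ and the infimum of $q'$ over these pairs. Start a fresh Exp4 with fresh experts, and do the following for at most $n$ rounds.
   - Exp4 proposes $\hat y_t$. With probability $1-\gamma$, predict $\hat y_t$ and give Exp4 the feedback.
   - With probability $\gamma$, *probe*: predict a uniformly random label other than $\hat y_t$, and do not update Exp4.
   - For each expert $e$, compute over the rounds of this step
   $$Z_e=\frac1J\sum_{u\in U}\prod_t\frac{b_{\alpha_t}(f_t)}{b_{c_t}(f_t)} .$$
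   Here $\alpha_t=u$ on probes and $\alpha_t=\theta$ otherwise. Also $c_t=w$ if $\tilde y_t$ equals the expert's label $e_t$, and $c_t=\theta$ otherwise.

   Go to Step 3 as soon as $\min_eZ_e\ge T$. If this does not happen within $n$ rounds, restart from Step 1.

3. **Predict.** Run CPD$(U,v,\delta/2)$ on all remaining rounds.

### Learning with Unknown Noise Rates

**Theorem 7 (Main Result).** Let $\Theta$ be regular. At every $(p,q)\in\Theta$, ECP satisfies
$$\lim_{T\to\infty}\frac{\mathcal M_T(p,q)}{\ln T}=\frac r\kappa+\frac1{\kappa^+}.$$
For every consistent learner and every $(p,q)\in\Theta$, the limit inferior of this ratio is at least the same value.

**Corollary 7.1 (No Knowledge).** If $\Theta$ contains all pairs, then $q^+=q$, and the optimal number of mistakes is $(r+1+o(1))\ln T/\kappa$.

Comparing with Theorem 6, not knowing the rates costs exactly one unit of rank.

**Corollary 7.2 (Free Estimation).** For regular $\Theta$, the constant $r/\kappa$ is attainable if and only if no pair in $\Theta$ has false positive rate equal to the true $1-\rho_1$. In particular, it is attainable when $\rho_0$ is known, or when both rates are known to be below $1/2$.

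The last condition fails in a click model where users ignore most relevant items, since then $\rho_1>1/2$.

These results depend on the rates being constant. The next bound hides a single bad instance, as in the lower bounds of [10].

**Theorem 8 (Changing Rates).** Let $r\ge1$. Suppose that $(p,q)$ starts at $(\frac14,\frac12)$ and may switch once, at an unknown time, to $(\frac12,\frac34)$. Then the minimax expected number of mistakes is at least $\lfloor\sqrt T\rfloor/2$ and at most $O(\sqrt{T\ln T})$.

## 4 Linear Classifiers

As in [1], let $\|x\|\le1$ and $\|W\|_F^2\le D$, where $D\ge1$ and $W$ has rows $\mathbf w_j$. The matrix $W$ labels $x$ with $y$ when the hinge loss $\max_{j\ne y}[1-\mathbf w_y\cdot x+\mathbf w_j\cdot x]_+$ is zero.

**Theorem 9.**

(a) In any fixed finite dimension, $r=0$.

(b) In infinite dimension, $\lfloor(\sqrt D-1)^2/2\rfloor\le r\le\lfloor D/2\rfloor$.

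(c) Given $D$ and $R$, a learner that does not know the rates makes at most $(\lfloor D/2+R\rfloor+1+o(1))\ln T/\kappa$ expected mistakes whenever some such $W$ has cumulative hinge loss at most $R$. This bound is uniform in the dimension.

So on separable data in fixed dimension, the mistakes are bounded with known rates and grow as $\ln T/\kappa$ with unknown rates. The table gives this price for the noisy settings tested in [1], when nothing is known about the rates.

| $(\rho_0,\rho_1)$ | (0.15, 0.15) | (0.25, 0.25) | (0.2, 0.4) | (0.4, 0.2) | (0.4, 0.4) |
|---|---|---|---|---|---|
| $1/\kappa$ | 0.82 | 1.82 | 2.99 | 2.62 | 12.33 |

## 5 Conclusion and Future Work

We determined the leading term of the optimal mistake bound under noisy bandit feedback with known, partly known and unknown rates. It is the sum of a term for learning the classifier and a term for verifying that the observed successes are not false positives. Our analysis of ECP is asymptotic and needs very large horizons. It remains open to find the second-order term, and to find the price of unknown rates for polynomial-time learners.

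## References

[1] M. Agarwal, N. Manwani. Learning multiclass classifier under noisy bandit feedback. arXiv:2006.03545.

[2] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[4] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[5] S. Bhaskar. Thicket density. arXiv:1702.03956.

[6] S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. COLT 2013.

[7] H. Chernoff. Sequential design of experiments. Ann. Math. Statist., 1959.

[8] A. Daniely, T. Helbertal. The price of bandit information in multiclass online classification. COLT 2013.

[9] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.

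[10] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. arXiv:2010.03104.

[11] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.

[12] S. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML 2008.

[13] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.

[14] G. Lorden. Procedures for reacting to a change in distribution. Ann. Math. Statist., 1971.

[15] A. Resler, Y. Mansour. Adversarial online learning with noise. arXiv:1810.09346.

[16] A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NIPS 2010.

[17] S. Walker, N. Hjort. On Bayesian consistency. J. R. Stat. Soc. B, 2001.

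[18] C. Wu, A. Grama, W. Szpankowski. Robust online classification: from estimation to denoising. arXiv:2309.01698.

[19] C. Zhang, K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. COLT 2016.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) Keep the version space $V$ and a level $j$, initially $k$. The invariant is that $V$ has no $(n,j+1)$-comb when level $j$ begins. Given $x$, list the labels $y$ for which $V[(x,y)]$ has an $(n,j)$-comb. Abstain if there are at least two. Otherwise predict the listed label, or any label if there is none.

After a mistake, the new version space is nonempty and has no $(n,j)$-comb. Hence $j\ge1$, and we decrease $j$ by one. This gives at most $k$ mistakes.

At each abstention, some listed label differs from the true one. So $n$ abstentions at level $j$ would form the spine of an $(n,j+1)$-comb, contradicting the invariant.

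(b) Suppose there is such a comb, and present its spine. The predictor cannot err or abstain on all $k+a+1$ examples, so it predicts $y_i$ at some $x_i$. Reveal $y_i'$ instead, and repeat with the comb attached there. This forces $k+1$ mistakes on a realizable sequence.

(c) Run all $K$ predictors, and discard one when its mistakes and abstentions together exceed $k+a$. Predict when all remaining predictors predict the same label, and abstain otherwise. The predictor for a class containing the target is never discarded, and it errs whenever we do. Whenever we abstain, some remaining predictor errs or abstains, which happens at most $K(k+a+1)$ times. ∎

### A.2 Proof of Lemma 2

Extend the predictor arbitrarily to unrealizable histories.

(a) Let $\lambda_t=1/((t+2)\ln^2(t+2))$. If the predictor abstains in round $t$, let $\pi$ be uniform. Otherwise put mass $1-\lambda_t$ on its prediction and spread $\lambda_t$ uniformly over $[K]$. Mistakes contribute at most $r\ln(K/\lambda_n)$ to $-\ln\pi$, and abstentions at most $a\ln K$. The other rounds contribute at most $2\sum_t\lambda_t\le2/\ln2<3$.

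(b) An expert is specified by at most $r+a$ rounds and a label for each. It outputs those labels in those rounds. Elsewhere it follows the predictor, outputting 1 on an abstention. It feeds its own outputs to the predictor as labels. The expert that lists the actual mistakes and abstentions, with their true labels, is always right. ∎

### A.3 Proof of Lemma 3

Draw the feedback for every round and label in advance, and apply the Exp4 guarantee conditionally. In round $t$, the expected reward of the correct expert exceeds that of Exp4 by $(q_t-p_t)\Pr(\tilde y_t\ne y_t)$. Sum over $t$ and divide by $\beta$. ∎

### A.4 Proof of Theorem 4

If $f$ is Bernoulli$(s)$, then
$$\mathbb E\ln\frac{b_\alpha(f)}{b_m(f)}=\mathrm{kl}(s,m)-\mathrm{kl}(s,\alpha).\tag{1}$$
This is affine in $s$, and its slope has the sign of $\alpha-m$. So if $\alpha$ lies between $s$ and $m$, it is at least $\mathrm{kl}(\alpha,m)\ge2(\alpha-m)^2$. In particular, $g\ge2(v-\epsilon-u)^2\ge\Delta^2/2$.

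Let $Q$ be the number of deferred rounds, $M_2$ the number of mistakes in them, and $M_1=M-M_2$. In both filters, extending the sequences by one label preserves the total weight.

**The backup filter.** Put $h=1-\sqrt{\theta v}-\sqrt{(1-\theta)(1-v)}$. The standard comparison of total variation and Hellinger distance gives $h\ge\Delta^2/2$. Since $\ell$ is increasing, $p\le\theta$ and $q\ge v$, we have $\mathbb E[\ell(f)]\le1-h$ on a mistake and $\mathbb E[1/\ell(f)]\le1-h$ on a correct prediction.

Let $\nu\ge1/K$ be the share of the predicted label. The feedback multiplies the total weight by $1-\nu+\nu\ell(f)$. Let $A$ be this factor divided by the factor applied to the true label sequence.

- On a mistake, $A=1-\nu+\nu\ell(f)$, which has conditional mean at most $1-h/K$.
- Otherwise $A=\nu+(1-\nu)/\ell(f)$, which has conditional mean at most 1.

The deferred examples form a realizable sequence, and the total weight is at least the weight of their true labels. Hence $\sum-\ln A\le\Lambda(Q)$ on every run. Using $-\ln A\ge1-A$ and concavity,
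$$\mathbb EM_2\le\frac{2K}{\Delta^2}\Lambda(\mathbb EQ)\le\frac{2K\Lambda'}{\Delta^2}.\tag{2}$$

**The main filter.** Let $m_t$ be the weighted average of $\alpha_t$. The feedback multiplies the total weight by $b_{m_t}(f_t)$. Let $\alpha_t^*$ equal $v$ on correct rounds and $u$ on mistakes. Comparing the total weight with that of $u$ and the true labels gives
$$\sum_t\ln\frac{b_{\alpha_t^*}(f_t)}{b_{m_t}(f_t)}\le\Lambda'.$$
Put $\xi=\mathrm{kl}(p,u)$. We bound the conditional mean of each term using (1).

- On a correct round, $m_t\le v\le q$, so the mean is nonnegative.
- On a correct deferred round, $m_t\le v-\Delta\epsilon$, so the mean is at least $2\Delta^2\epsilon^2$.
- On a mistake that is not deferred, $m_t\ge v-\epsilon$, so the mean is at least $g$.
- On a deferred mistake, the mean is at least $-\xi$.

Therefore
$$g\,\mathbb EM_1+2\Delta^2\epsilon^2\,\mathbb E[Q-M_2]\le\Lambda'+\xi\,\mathbb EM_2.\tag{3}$$
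By (2), the right side is at most $(K+1)\Lambda'$. Since $\epsilon\le1/2$,
$$\mathbb EQ\le\frac{2K\Lambda'}{\Delta^2}+\frac{(K+1)\Lambda'}{2\Delta^2\epsilon^2}\le\frac{2K\Lambda'}{\Delta^2\epsilon^2}.$$
Since $\xi\le g$, inequality (3) also gives $\mathbb EM\le\Lambda'/g+2\,\mathbb EM_2$. The first inequality of (2) completes the proof. ∎

### A.5 Proof of Lemma 5

For laws $P,P'$ and an event $E$, data processing gives
$$\mathrm{KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2.\tag{4}$$

The case $k=0$ is trivial, so let $k\ge1$. Let $\sigma_0$ be $\sigma$ followed by $n$ blocks, where block $i$ repeats the spine example $(x_i,y_i)$ exactly $m$ times. Let $\sigma_i$ end at block $i$, with the label of that block changed to $y_i'$. All these sequences are realizable. Write $P_i$ for the law of the run on $\sigma_i$, and let $E_i$ be the event that some prediction in block $i$ differs from $y_i$.

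On $\sigma_0$, each $E_i$ entails a mistake in block $i$. So some $i$ has $P_0(E_i)\le B/n$. On $\sigma_i$, the complement of $E_i$ entails $m$ mistakes, so $P_i(E_i)\ge1-B/m$.

Stop the transcript at the first prediction in block $i$ that differs from $y_i$, before its feedback arrives, or else at the end of the block. The two laws of this transcript differ only in the feedback to predictions of $y_i$ within block $i$. Each such prediction is a mistake under $P_i$, and contributes $\kappa$ to $\mathrm{KL}(P_i\|P_0)$ by the chain rule. By (4), the expected number of mistakes in this block is at least $[(1-B/m)\ln(n/B)-\ln2]/\kappa$.

The class $\mathcal H[\sigma_i]$ has an $(n,k-1)$-comb, and extending a sequence does not affect earlier mistakes. Induction completes the proof. ∎

### A.6 Proof of Theorem 6

For the upper bound, apply Theorem 4 with $U=\{p\}$, $v=q$ and $\epsilon=\beta/(2L)$. Then $g=\kappa-O(1/L)$, $\Lambda'=rL+O(\ln L)$, and the second term is $O(\ln L)$. If $r=0$, then $\Lambda$ is constant and the bound is $O(1)$.

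For the lower bound, suppose that $\mathcal M_T(p,q)\le B$ with $1\le B\le T^{o(1)}$. Set
$$m=\lceil BL\rceil,\qquad n=\left\lfloor\frac{T}{2(r+1)m}\right\rfloor.\tag{5}$$
If $|\sigma|\le T/2$ and $\mathcal H[\sigma]$ has an $(n,r)$-comb, then Lemma 5 forces
$$rL/\kappa-O(\ln(BL))\tag{6}$$
expected mistakes after $\sigma$. Take $\sigma$ empty and $B=L^2$. Learners with $\mathcal M_T(p,q)>L^2$ satisfy the lower bound trivially. ∎

### A.7 Proof of Theorem 7

#### Lower bound

If $q^+=\infty$, use (6) with $\sigma$ empty. Otherwise fix $(q,q')\in\Theta$, and let
$$B=\max\{1,\mathcal M_T(p,q),\mathcal M_T(q,q')\}\le T^{o(1)}.$$
With $n$ as in (5), choose $(x,y)$ such that $|Y(x)|\ge K_*$ and $\mathcal H[(x,y)]$ has an $(n,r)$-comb. Let $\sigma$ repeat $(x,y)$ for $T'=\lfloor T/2\rfloor$ rounds, and let $P$ be the law of the run on $\sigma$ under $(p,q)$.

For $y'\in Y(x)\setminus\{y\}$, let $P'$ be the law when the label is $y'$ and the rates are $(q,q')$. Let $E$ be the event that at least half of the predictions equal $y$. Then $P(E)\ge1-2B/T'$ and $P'(E)\le2B/T'$.

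Under $P$, let $\mu$ be the expected number of mistakes and $\mu_{y'}$ the expected number of predictions of $y'$. Predicting $y$ gives Bernoulli$(q)$ feedback under both laws. The chain rule and (4) therefore give
$$\mu_{y'}\,\mathrm{kl}(p,q')+(\mu-\mu_{y'})\kappa\ge(1-o(1))L .$$
Average this over $K_*-1$ choices of $y'$. Since $\sum_{y'}\mu_{y'}\le\mu$ and $\mathrm{kl}(p,q')\ge\kappa$,
$$\mu\cdot\frac{\mathrm{kl}(p,q')+(K_*-2)\kappa}{K_*-1}\ge(1-o(1))L .$$
By (6), some continuation of $\sigma$ forces a further $rL/\kappa-o(L)$ expected mistakes. Let $T\to\infty$, and then let $q'$ tend to $q^+$.

#### Upper bound with $K$ in place of $K_*$

A *trial* is one execution of Steps 1 and 2. We analyze the first trial. If the sequence ends during it, we pad with a dummy instance whose label is known to be 1. This can only add mistakes.

Take $T$ large. Write $G=G_n=O(L^{3/4}\sqrt{\ln L})$, and note that $N=L^{O(1)}$. All estimates below are uniform over sequences, and depend on the class only through $r$ and $a$.

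**The estimate.** Let $M_0$ be the number of mistakes in Step 1. By the Azuma–Hoeffding inequality, except with probability $2T^{-2}$,
$$|\bar f-(q-\beta M_0/n)|\le\delta.\tag{7}$$
Let $\mathcal E$ be the event $q-\eta\le\bar f\le q+\delta$. Lemma 3 and Markov's inequality give $\Pr(\mathcal E^c)=O(G/(n\eta))$. Hence
$$n\Pr(\mathcal E^c)=O(L^{19/20}\sqrt{\ln L})=o(L).\tag{8}$$

**False certificates.** Call the estimate *valid* if $p\le\theta$ and $v\le q$. It is valid on $\mathcal E$.

Under (7) we have $p-\delta\le\bar f\le q+\delta$, so $v\le q$. If the estimate is nevertheless invalid, then $\theta<p$ and $|p-\bar f|\le2\delta\le\eta$. Unless the algorithm restarts at once, Step 2 is then executed, with $w\le q$.

In this case let $e$ be the expert that is always right in Step 2. Given each prediction, the true feedback mean $s$ satisfies $s\ge c_t\ge\alpha_t$. Therefore
$$s\frac{\alpha_t}{c_t}+(1-s)\frac{1-\alpha_t}{1-c_t}\le1 .$$
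So $Z_e$ is a nonnegative supermartingale starting at 1, and it reaches $T$ with probability at most $1/T$. Entering Step 3 with an invalid estimate thus contributes at most $T(T^{-1}+2T^{-2})=O(1)$ expected mistakes.

**The cost of certification.** Condition on an outcome of Step 1 in $\mathcal E$. If $q^+=\infty$, regularity implies that Step 2 is skipped. Otherwise the interval $[\bar f-\eta,\bar f+\eta]$ contains $q$ and lies within $2\eta$ of $q$. Regularity then gives $q^+-o(1)\le w\le q^+$.

Imagine that Step 2 runs for all $n$ rounds, and let $F$ count the rounds with $\hat y_t\ne y_t$. Conditionally on which rounds are probes, Lemma 3 bounds the expected number of mistakes in the other rounds by $G$. The decision to probe is independent of the current proposal, so $\mathbb EF\le G/(1-\gamma)$.

Choose $u\in U\cap[p,p+1/J]$, fix an expert $e$, and put $X_t=\ln(b_{\alpha_t}(f_t)/b_{c_t}(f_t))$. These variables are uniformly bounded, because $u,\theta,w\in[p,q^+]$. Given the past and a correct proposal $\hat y_t=y_t$, we compute the mean of $X_t$ from (1).

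- If $e_t\ne y_t$, then $X_t=0$ unless we probe, and a probe selects $e_t$ with probability $1/(K-1)$. The mean is
$$\gamma\left[\frac{\mathrm{kl}(p,w)+(K-2)\mathrm{kl}(p,\theta)}{K-1}-\mathrm{kl}(p,u)\right]=\gamma(\kappa^+-o(1)).$$
- If $e_t=y_t$, the mean is
$$\gamma[\mathrm{kl}(p,\theta)-\mathrm{kl}(p,u)]+(1-\gamma)[\mathrm{kl}(q,w)-\mathrm{kl}(q,\theta)].$$
Here $\mathrm{kl}(q,\theta)=O(\eta^2)=o(\gamma)$. If $q^+=q$, then $\kappa^+=\kappa$ and the mean is at least $\gamma(\kappa^+-o(1))$. If $q^+>q$, then $\mathrm{kl}(q,w)$ is bounded away from zero, and the same lower bound holds.

So for a constant $C$, the mean of $X_t$ given the past and the proposal is always at least
$$\gamma(\kappa^+-o(1))-C\,\mathbb I[\hat y_t\ne y_t].$$

Fix $\zeta>0$ and put $n_*=\lceil(1+3\zeta)L/(\gamma\kappa^+)\rceil$, which is at most $n$ for large $T$. Markov's inequality gives $CF\le\zeta L$, except with probability $O(G/L)$. By Azuma's inequality, for every expert the sum $\sum_{t\le n_*}X_t$ is within $\zeta L$ of the sum of its conditional means, except with total probability $Ne^{-\Omega(\sqrt L)}$.

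Outside these events, each of these sums is at least $(1+\zeta-o(1))L\ge L+\ln J$. The test has then succeeded by round $n_*$. The expected number of probes is $\gamma$ times the expected duration of Step 2, so it is at most
$$\gamma n_*+\gamma n\cdot O(G/L)=(1+3\zeta)L/\kappa^++o(L).$$
The other rounds of Step 2 contribute at most $G$ expected mistakes. A restart has conditional probability $o(1)$.

**The cost of prediction.** For any valid estimate, some $u\in U\cap[p,p+1/J]$ exists, and $\mathrm{kl}(p,u)=O(L^{-2})$. So Theorem 4 applies with $\Delta=\delta$. Its second term is $O(\sqrt L\ln L)$. Its first term is always $O(L/\delta^2)=O(n)$. On $\mathcal E$ we have $g=\kappa-o(1)$, and the first term is $rL/\kappa+o(L)$.

**Total.** Step 1 costs at most $G=o(L)$. Outside $\mathcal E$, Step 2 and a valid Step 3 cost $O(n)$, which contributes $o(L)$ by (8). After a restart, the algorithm faces another realizable sequence of length at most $T$. Hence
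$$\mathcal M_T\le\left(\frac r\kappa+\frac{1+3\zeta}{\kappa^+}\right)L+o(L)+o(1)\,\mathcal M_T .$$
Rearrange, let $T\to\infty$, and then let $\zeta\to0$.

This argument uses realizability only through the predictor. It therefore applies to any family of sequences that is closed under taking subsequences and has an $(r,a)$-predictor.

#### Upper bound when $K_*<K$

Call $x$ *wide* if $|Y(x)|>K_*$. At every other instance, rename the labels so that $Y(x)\subseteq[K_*]$. Run Steps 1 and 2 with label set $[K_*]$, replacing any other output of an expert by 1. Run Step 3 with all $K$ labels. If no wide instance arrives during a trial, the analysis above applies with $K_*$ in the formula for $\kappa^+$.

If $r=0$, there are no wide instances. If $r\ge1$, the maximality of $K_*$ gives an $n_0$ such that no class $\mathcal H[(x,y)]$ with $x$ wide has an $(n_0,r)$-comb. By Lemma 1, $\bigcup_y\mathcal H[(x,y)]$ then has an $(r-1,a')$-predictor, with $a'$ independent of $x$.

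When a wide $x$ arrives during a trial, the rest of the sequence is realizable by this union. Switch permanently to the $K$-label algorithm built on its predictor. By the bound already proved, this costs at most $(r-1)L/\kappa+L/\kappa+o(L)$, uniformly in $x$.

This cost replaces the charge of $rL/\kappa+o(L)$ for Step 3. The interrupted trial costs no more than its completion by dummy rounds. The total bound is therefore unchanged. ∎

### A.8 Proof of Theorem 8

The upper bound is Lemma 3. For the lower bound, let $B$ be the learner's worst-case expected number of mistakes. Use the sequences of A.5 with $\sigma$ empty, $k=1$ and $n=m=\lfloor\sqrt T\rfloor$. On $\sigma_0$ the rates never change. On $\sigma_i$ they change at the start of block $i$.

As before, some $i$ has $P_0(E_i)\le B/n$. Predicting $y_i$ in block $i$ now gives Bernoulli$(1/2)$ feedback in both cases, so $P_i(E_i)=P_0(E_i)$. Thus $B\ge m(1-B/n)=m-B$. ∎

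### A.9 Proof of Theorem 9

(a) If $W$ gives $x$ and $x'$ different labels $y$ and $y'$, then $(\mathbf w_y-\mathbf w_{y'})\cdot(x-x')\ge2$. Hence $\|x-x'\|\ge\sqrt{2/D}$. Partition the unit ball into finitely many cells of smaller diameter. Abstaining on the first instance in each cell, and repeating its label afterwards, gives a predictor with no mistakes.

For (c) and the upper bound in (b), fix $\epsilon\in(0,1)$ and run a margin Perceptron from $W=0$. Predict a label if its score exceeds all others by at least $1-\epsilon$, and abstain otherwise. Let $y$ be the true label. Let $S_j$ be the matrix with $x$ in row $y$, $-x$ in row $j$, and zeros elsewhere.

- After wrongly predicting $j$, add $S_j$. Before this update, $\langle W,S_j\rangle\le-(1-\epsilon)$.
- After abstaining, add $\frac\epsilon2S_j$ for some $j\ne y$ with $\langle W,S_j\rangle<1-\epsilon$.

Let $W^*$ be the comparator and $l_t$ its hinge loss in the current round. Then $\langle W^*,S_j\rangle\ge1-l_t$ and $\|S_j\|_F^2\le2$. So $\|W-W^*\|_F^2$ decreases by at least $2-2\epsilon-2l_t$ on a mistake, and by at least $\epsilon^2/2-\epsilon l_t$ on an abstention. With $k$ mistakes and $a$ abstentions,
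$$(2-2\epsilon)k+\epsilon^2a/2\le D+2R .$$
For small enough $\epsilon$, this gives $k\le\lfloor D/2+R\rfloor$ and a bound on $a$ that is independent of the dimension. Taking $R=0$ bounds the rank. Sequences of hinge loss at most $R$ are closed under taking subsequences, so A.7 gives (c).

For the lower bound in (b), let $k=\lfloor(\sqrt D-1)^2/2\rfloor$ and assume $k\ge1$. Take orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$, and positive $s,c$ with $s^2=1/(1+\sqrt{2k})$ and $c^2=1-s^2$. Put $x_i=s\mathbf e_0+c\mathbf e_i$ for $i\ge1$. For a set $I$ of at most $k$ indices, let
$$\mathbf w_2=\frac1c\sum_{i\in I}\mathbf e_i,\qquad\mathbf w_1=\frac{\mathbf e_0}s-\mathbf w_2,$$
and let the other rows be zero. This matrix labels $x_i$ with 2 if $i\in I$ and with 1 otherwise. Its squared norm is at most $1/s^2+2k/c^2=(1+\sqrt{2k})^2\le D$. Spines made of fresh points labeled 1 now give an $(n,k)$-comb for every $n$. ∎
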